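\documentclass[12pt, reqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\Sine}{\mathrm{Sine}}

\title[Pfaffian point processes of symplectic sine type]{Pfaffian point processes of symplectic sine type and the finite-rank commutator property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the kernel of the $\Sine_4$ process, replace the frequency band by $G\cup(-G)$, where $G\subset(0,\infty)$ is a finite union of bounded intervals, and replace the derivative by a Fourier multiplier $ir(\xi)$ with $r$ real and odd. We prove that the new kernel has the finite-rank commutator property of Wang and Xu exactly when $r$ is rational. In that case it defines a point process exactly when $G$ is a single interval and $r$ or $-r$ maps the right half-plane into itself. The existence part does not need rationality, and gives an infinite-dimensional family of stationary Pfaffian processes containing $\Sine_2$ and $\Sine_4$.
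\end{abstract}

\maketitle

\section{introduction}

For a determinantal point process with a Hermitian kernel, existence is decided by the spectrum. By the Macchi--Soshnikov theorem, a locally trace class Hermitian operator is a correlation kernel if and only if it lies between $0$ and $1$. In particular the frequency band of the sine kernel may be replaced by any finite union of bounded intervals. The resulting processes have logarithmic number variance and Gaussian fluctuations; see \cite{Sos}. In this paper we ask how much of this freedom the symplectic sine process has.

Let us fix notation. Put $Z=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, and consider kernels on $\mathbb R$ of the form
\begin{equation}\label{K}
K(x,y)=\frac12\begin{pmatrix}a(x-y)&d(x-y)\\ b(x-y)&a(x-y)\end{pmatrix},
\end{equation}
where $a$ is even and $b,d$ are odd. We call $K$ \emph{admissible} if
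\[
\rho_n(x_1,\dots,x_n)=\Pf\big[ZK(x_i,x_j)\big]_{i,j=1}^n,\qquad n\geqslant1,
\]
are the correlation functions of a point process with respect to Lebesgue measure. The classical example is the $\Sine_4$ process \cite{For}, for which
\[
a(x)=\frac{\sin \pi x}{\pi x},\qquad d=a',\qquad b(x)=\int_0^xa(t)\,dt .
\]

Wang and Xu \cite{WX} based a central limit theorem for Pfaffian processes on the following property, which we state for the kernels \eqref{K}.

\begin{definition}
Let $A,B,D$ be the integral operators on a bounded interval $I$ with kernels $a(x-y)$, $b(x-y)$, $d(x-y)$. The kernel $K$ has the \emph{finite-rank commutator property} (FRCP) on $I$ if $AB-BA$ and $DB-\gamma A^2-(1-\gamma)A$ have finite rank for some $\gamma\in\mathbb C$.
\end{definition}

Their theorem takes the existence of the process as given, and $\Sine_4$ is their only example of the form \eqref{K}. We look for the others among the kernels which, like that of $\Sine_4$, are real, have an idempotent symbol, and have a projection on the diagonal. Let
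\[
G=\bigcup_{j=1}^J(\alpha_j,\beta_j),\qquad 0\leqslant\alpha_1<\beta_1<\alpha_2<\dots<\beta_J<\infty,\qquad E=G\cup(-G).
\]
If $\widehat a=\chi_E$, then the symbol of $K$ is idempotent precisely when $\widehat b,\widehat d$ vanish outside $E$ and $\widehat b\,\widehat d=1$ on $E$. We therefore take a real odd measurable function $r$ on $E$ with
\begin{equation}\label{int}
\int_G\xi\big(|r(\xi)|+|r(\xi)|^{-1}\big)\,d\xi<\infty,
\end{equation}
and denote by $K_{G,r}$ the kernel \eqref{K} with
\[
a(x)=\frac1\pi\int_G\cos\xi x\,d\xi,\quad
d(x)=-\frac1\pi\int_Gr(\xi)\sin\xi x\,d\xi,\quad
b(x)=\frac1\pi\int_G\frac{\sin\xi x}{r(\xi)}\,d\xi .
\]
The $\Sine_4$ kernel corresponds to $G=(0,\pi)$ and $r(\xi)=\xi$.

A function is called \emph{positive real} if it maps the half-plane $\operatorname{Re}\xi>0$ holomorphically into itself and is real on $(0,\infty)$. These are the nonzero functions of the form
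\begin{equation}\label{PR}
r(\xi)=c\,\xi+\int_{[0,\infty)}\frac{\xi}{\xi^2+\omega^2}\,d\mu(\omega),\qquad c\geqslant0,\quad\mu\geqslant0,\quad\int\frac{d\mu(\omega)}{1+\omega^2}<\infty,
\end{equation}
and such a function is odd and rational exactly when $\mu$ has finite support \cite{Cau}. Our first result constructs the processes.

\begin{theorem}\label{Th1}
Suppose that $G$ is a single interval and that $r$ agrees on $G$ with a positive real function. Then \eqref{int} holds and $K_{G,r}$ is admissible.
\end{theorem}

For example, $G=(0,\pi)$ and $r(\xi)=\xi^\tau$ on $G$, $0\leqslant\tau\leqslant1$, give stationary Pfaffian processes of intensity $\frac12$ with
\[
\rho_2(0,x)=\frac{\pi^2}{4}\Big(\frac13-\frac1{4-\tau^2}\Big)x^2+O(x^4).
\]
They lead from the determinantal process $\Sine_2$ at $\tau=0$ to $\Sine_4$ at $\tau=1$. Our main result says that, under FRCP, the construction misses nothing.

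\begin{theorem}\label{Th2}
Let $G$ be as above, and let $r$ be real, odd and satisfy \eqref{int}.
\begin{itemize}
\item[(i)] The kernel $K_{G,r}$ has FRCP on some bounded interval, or equivalently on all of them, if and only if $r$ agrees almost everywhere on $E$ with an odd rational function.
\item[(ii)] If $r$ is an odd rational function, then $K_{G,r}$ is admissible if and only if $G$ is a single interval and $r$ or $-r$ is positive real.
\end{itemize}
\end{theorem}

The case $r(\xi)=\xi$ already contrasts with the determinantal theory. In the $\Sine_4$ kernel one may replace $[-\pi,\pi]$ by any symmetric pair of bands, but never by a symmetric union of three or more, however narrow the gaps are. Since FRCP holds for all of these kernels, it does not detect the difference.

The admissible kernels in Theorem~\ref{Th2} all have Gaussian limits, and only two variance constants occur.

\begin{theorem}\label{Th3}
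Let $G=(\alpha,\beta)$, let $r$ be odd, rational and positive real, and let $\#_L$ be the number of points in $(-L,L)$. As $L\to+\infty$, each cumulant of $\#_L$ differs by $O(1)$ from the corresponding cumulant for $\Sine_4$ if $\alpha=0$, and for $\Sine_2$ if $\alpha>0$, taken with the same intensity. Thus $\mathrm{Var}(\#_L)$ equals $\frac1{2\pi^2}\log L+O(1)$ or $\frac1{\pi^2}\log L+O(1)$ respectively, and $(\#_L-\mathbb E\#_L)/\sqrt{\mathrm{Var}(\#_L)}$ converges in distribution to $N(0,1)$.
\end{theorem}

The existence problem for Pfaffian processes was studied by Kargin \cite{Kar}. He proved existence for trace class quaternion kernels having a real diagonal form with eigenvalues in $[0,1]$, and for certain finite-rank kernels whose Pfaffians are assumed nonnegative. He noted that the circular symplectic kernel has no real diagonal form, and asked for necessary and sufficient conditions. Theorem~\ref{Th2} gives such conditions for the present class. One interpolation between $\beta=2$ and $\beta=4$ was known: for $r(\xi)=\tanh c\xi$ and $\alpha_1=0$, the circular model of Section~\ref{S2} is Wolff's constellation ensemble on two concentric circles \cite{Wol}, whose density is positive by inspection. In the plane, Akemann, Byun and Kang \cite{ABK} found translation-invariant symplectic kernels indexed by symmetric Borel sets, and showed that Ward's equation selects the intervals. Here the selection is made by positivity alone. We do not prove a converse of Theorem~\ref{Th1} for non-rational $r$, and we do not treat kernels of $\Sine_1$ type.

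Section~\ref{S2} proves Theorem~\ref{Th1} by counting zeros along a Sturm sequence. Section~\ref{S3} proves Theorem~\ref{Th2}: merging points detects the condition on $r$, and a periodic reweighting detects the condition on $G$. Section~\ref{S4} contains the central limit theorem.

\section{proof of theorem \ref{Th1}}\label{S2}

We start with formulas valid for all $G$ and $r$. Set
\[
u_\xi(x)=\begin{pmatrix}\cos\xi x\\-r(\xi)\sin\xi x\end{pmatrix},\qquad
v_\xi(x)=\begin{pmatrix}\sin\xi x\\ r(\xi)\cos\xi x\end{pmatrix},
\]
\begin{equation}\label{M}
M(x,y)=\int_G\frac{u_\xi(x)v_\xi(y)^T-v_\xi(x)u_\xi(y)^T}{r(\xi)}\,\frac{d\xi}{2\pi}
=\frac12\begin{pmatrix}-b&a\\-a&d\end{pmatrix}(x-y).
\end{equation}
A Pfaffian is unchanged when every $2\times2$ block $X$ is replaced by $QXQ^T$ with $\det Q=1$. Taking $Q=\operatorname{diag}(i,-i)$ and $Q=Z$, we see that $\rho_n=\Pf[M(x_i,x_j)]$, and that \emph{the multipliers $r$, $-r$ and $1/r$ give the same $\rho_n$}.

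Let $W_{\xi_1,\dots,\xi_n}(x_1,\dots,x_n)$ be the determinant of order $2n$ whose $(j,k)$ block is $(u_{\xi_k}(x_j),v_{\xi_k}(x_j))$. It is symmetric in each group of variables, so we also write $W_\Sigma(Y)$ for sets $\Sigma,Y$ of equal size. De Bruijn's formula \cite{dB} reads
\[
\frac1{n!}\int\det\big[f_i(t_j),\,g_i(t_j)\big]_{i\leqslant2n,\,j\leqslant n}\,d\lambda^{\otimes n}(t)=\Pf\Big[\int(f_ig_k-g_if_k)\,d\lambda\Big]_{i,k\leqslant 2n},
\]
and it gives
\begin{equation}\label{rhoW}
\rho_n(x)=\frac1{n!}\int_{G^n}W_\xi(x)\prod_{k=1}^n\frac{d\xi_k}{2\pi r(\xi_k)} .
\end{equation}
Throughout the paper $\ell>0$ is a period and $h=2\pi/\ell$. For a finite set $\Gamma\subset G$, define $M_\Gamma$ by replacing $\int_G\frac{d\xi}{2\pi}$ in \eqref{M} with $\frac1\ell\sum_{\xi\in\Gamma}$. In the same way,
\begin{equation}\label{rhoGamma}
\Pf\big[M_\Gamma(x,y)\big]_{x,y\in Y}=\sum_{\Sigma\subset\Gamma,\ |\Sigma|=|Y|}\frac{W_\Sigma(Y)}{\prod_{\xi\in\Sigma}\ell r(\xi)} .
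\end{equation}

Positivity will come from the following lemma.

\begin{lemma}\label{sturm}
Let $0<\xi_1<\dots<\xi_N$ be consecutive elements of $h(\mathbb Z+\frac12)$. Let $r$ have the form \eqref{PR} with $c>0$ and with $\mu\neq0$ finitely supported. Then $W_{\xi_1,\dots,\xi_N}(x_1,\dots,x_N)\neq0$ whenever the $x_j$ are distinct modulo $\ell$.
\end{lemma}

\begin{proof}
Let $V$ be the real span of the functions $\cos\xi_jx$ and $\sin\xi_jx$. Every nonzero $g\in V$ satisfies $g(x+\ell)=-g(x)$ and has at most $2\xi_N/h$ complex zeros modulo $\ell$. It also has at least $2\xi_1/h$ sign changes modulo $\ell$. This is the Sturm--Hurwitz theorem: with fewer sign changes $y_i$, the function $g$ would be orthogonal to $\prod_i\sin\frac h2(x-y_i)$, although the product of the two has constant sign.

The function $r$ has a Stieltjes continued fraction \cite{Cau}. That is, there are $k\geqslant1$ and $c_0,\dots,c_k>0$ such that
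\[
r=r_0,\qquad r_j=c_j\xi+\frac1{r_{j+1}}\quad(0\leqslant j<k),\qquad r_k=c_k\xi .
\]
Let $R_j$ be the Fourier multiplier $ir_j(\xi)$, which is an invertible operator on $V$. For $g\in V$ put $g_{-1}=R_0g$, $g_0=g$, $g_j=R_j^{-1}g_{j-1}$ for $1\leqslant j\leqslant k$, and $g_{k+1}=0$. Then
\begin{equation}\label{rec}
g_{j-1}+g_{j+1}=c_jg_j',\qquad0\leqslant j\leqslant k .
\end{equation}
We must show that, for $g\neq0$, the functions $g$ and $g_{-1}$ do not have $N$ common real zeros modulo $\ell$.

Call $g$ generic if $g_0,\dots,g_k$ have only simple real zeros and no two consecutive ones share a real zero. The other $g$ lie in finitely many smooth one-parameter families of subspaces of codimension two, so generic functions are dense in $V$. Write
\[
\ind(f_1,f_2)=\sum_{x\in[0,\ell),\ f_1(x)=0}\sgn\big(f_1'(x)f_2(x)\big).
\]
Let $g$ be generic. The periodic function $g_jg_{j+1}$ crosses zero equally often in the two directions, so $\ind(g_j,g_{j+1})=-\ind(g_{j+1},g_j)$ for $0\leqslant j<k$. By \eqref{rec} we have $g_j'g_{j-1}\geqslant-g_j'g_{j+1}$. Hence $\ind(g_j,g_{j-1})\geqslant\ind(g_{j+1},g_j)$ for $1\leqslant j<k$, and $\ind(g_k,g_{k-1})$ is the number of zeros of $g_k$ in $[0,\ell)$. It follows that
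\begin{equation}\label{index}
-\ind(g,g_1)=\ind(g_1,g_0)\geqslant\ind(g_k,g_{k-1})\geqslant 2\xi_1/h .
\end{equation}

Now suppose that $g\neq0$ and $g_{-1}$ have $N$ common zeros, of which $N_0$ are multiple zeros of $g$. At the other $N-N_0$ we have $g'g_1=c_0(g')^2>0$, and zeros of this kind persist under small perturbations. At a zero $x_0$ of order $e\geqslant2$,
\[
\varepsilon^{-e/2}(g+\varepsilon g'')(x_0+\sqrt\varepsilon\,y)\longrightarrow C\,y^{e-2}\big(y^2+e(e-1)\big),\qquad C\neq0,
\]
as $\varepsilon\downarrow0$, so $g+\varepsilon g''$ has two non-real zeros near $x_0$. Fix a small $\varepsilon$ and take a generic $\widetilde g$ close to $g+\varepsilon g''$. It has at most $2\xi_N/h-2N_0$ real zeros modulo $\ell$, and at least $N-N_0$ of them contribute $-1$ to $-\ind(\widetilde g,\widetilde g_1)$. Therefore
\[
-\ind(\widetilde g,\widetilde g_1)\leqslant 2\xi_N/h-2N=2\xi_1/h-2,
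\]
which contradicts \eqref{index}.
\end{proof}

\noindent{\bf The proof of Theorem \ref{Th1}.}
By \eqref{PR}, the functions $\xi r(\xi)$ and $\xi/r(\xi)$ are positive and nondecreasing on $(0,\infty)$. This gives \eqref{int}.

Let $\Gamma=G\cap h(\mathbb Z+\frac12)$ and $N=|\Gamma|$. For a function $f$ on $[-\ell/2,\ell/2)$, let $\Omega(f)$ be the antisymmetric matrix with entries $\int f(x)\det(\varphi(x),\psi(x))\,dx$, where $\varphi,\psi$ run through $u_\xi,v_\xi$, $\xi\in\Gamma$. By orthogonality, $\Omega(1)=\bigoplus_{\xi\in\Gamma}\ell r(\xi)Z$. De Bruijn's formula shows that
\[
\frac{W_\Gamma(x_1,\dots,x_N)}{N!\prod_{\xi\in\Gamma}\ell r(\xi)}
\]
has integral one over $[-\ell/2,\ell/2)^N$. This function is symmetric and $\ell$-periodic in each variable. If $r$ is as in Lemma~\ref{sturm}, it has no zero in the connected region $x_1<\dots<x_N<x_1+\ell$, so it is nonnegative. By \eqref{PR}, every positive real function is a pointwise limit of such $r$. Hence we have a probability density in all cases.

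For this density, de Bruijn's formula gives
\begin{equation}\label{gen}
\mathbb E\prod_{j}\big(1+f(x_j)\big)=\frac{\Pf\big(\Omega(1)+\Omega(f)\big)}{\Pf\Omega(1)}
=\sum_{\Sigma\subset\Gamma}\frac{\Pf\Omega(f)_\Sigma}{\prod_{\xi\in\Sigma}\ell r(\xi)} .
\end{equation}
Applying the formula to each $\Pf\Omega(f)_\Sigma$, we find that the correlation functions are given by \eqref{rhoGamma}. As $\ell\to\infty$, the Riemann sums $M_\Gamma$ converge to $M$ locally uniformly. By Hadamard's inequality, the $n$-th correlation functions are at most $C^nn^{n/2}$ on a fixed compact set, uniformly in $\ell$. The method of moments shows that the processes converge weakly to a process with correlation functions $\rho_n$. \hfill$\Box$

\section{proof of theorem \ref{Th2}}\label{S3}

\subsection{The commutators}
We first prove part (i). By translation invariance we may take $I=(-L,L)$. The kernels of $AB-BA$ and $DB-A^2$ are restrictions of entire functions. Up to constant factors, their mixed derivatives $\partial_x\partial_y$ are the integrals of $e^{i\xi x-i\eta y}$ over $E^2$ against the integrable functions
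\begin{equation}\label{amp}
\xi\eta\Big(\frac1{r(\eta)}-\frac1{r(\xi)}\Big)\frac{\sin L(\xi-\eta)}{\xi-\eta},\qquad
\xi\eta\Big(\frac{r(\xi)}{r(\eta)}-1\Big)\frac{\sin L(\xi-\eta)}{\xi-\eta}.
\end{equation}
Applying $\partial_x\partial_y$ changes the rank by at most two. By analyticity and uniqueness of the Fourier transform, each operator has finite rank if and only if the corresponding function in \eqref{amp} is a finite sum of products $f(\xi)g(\eta)$. If $r$ is rational, then $(r(\xi)-r(\eta))/(\xi-\eta)$ is such a sum. So FRCP holds with $\gamma=1$, and the ranks are bounded independently of $L$.

Conversely, let $AB-BA$ have finite rank. With $\sigma=1/r$ and $e(\xi)=e^{2iL\xi}$ we obtain
\begin{equation}\label{tensor}
\big(\sigma(\xi)-\sigma(\eta)\big)\big(e(\xi)-e(\eta)\big)=(\xi-\eta)\sum_{j=1}^Nf_j(\xi)g_j(\eta)\quad\text{a.e. on }E^2 .
\end{equation}
The measurable functions on $E$, modulo null functions, form a vector space $\mathcal M$ over the field $\mathbb C(\xi)$, and $1,e,e^2$ are independent in it. Regard \eqref{tensor} as an identity in $\mathcal M\otimes_{\mathbb C}\mathcal M$. If $\Lambda:\mathcal M\to\mathbb C(\xi)$ is $\mathbb C(\xi)$-linear, the map $f\otimes g\mapsto f\Lambda(g)$ annihilates the right side. Thus
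\[
\sigma e\,\Lambda(1)-\sigma\Lambda(e)-e\,\Lambda(\sigma)+\Lambda(\sigma e)=0 .
\]
A choice with $\Lambda(1)=0$ and $\Lambda(e)=1$ gives $\sigma=Q_0+Q_1e$ with $Q_0,Q_1$ rational. A choice with $\Lambda(1)=\Lambda(e)=0$ and $\Lambda(e^2)=1$ then gives $Q_1=0$. So $r$ is rational, and part (i) is proved.

The sufficiency in part (ii) follows from Theorem~\ref{Th1}. \emph{For the rest of this section, $r$ is odd and rational and $K_{G,r}$ is admissible.} By continuity $\rho_n\geqslant0$ everywhere. By \eqref{int}, $r$ has no zero or pole in $\overline E\setminus\{0\}$, and if $\alpha_1=0$ its zero or pole at the origin is simple.

\subsection{The condition on the multiplier}
Write $ir(-iz)=p(z)/q(z)$ with coprime real polynomials $p,q$, and let $m=\max(\deg p,\deg q)$. Put $\Delta(z)=\prod_{i<j}(z_j-z_i)$. For entire functions $f_1,\dots,f_N$ define
\[
[f_1,\dots,f_N](z_1,\dots,z_N)=\det\big[f_i(z_j)\big]/\Delta(z).
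\]
This is a symmetric entire function, and it depends continuously on the $f_i$ in the topology of locally uniform convergence. Set
\[
\Phi_{x_1,\dots,x_n}=[e^{x_1z}q,\ e^{x_1z}p,\ \dots,\ e^{x_nz}q,\ e^{x_nz}p].
\]
The vector $u_\xi(x)\pm iv_\xi(x)$ is the value of $e^{xz}(1,p/q)^T$ at $z=\pm i\xi$. Therefore
\begin{equation}\label{WPhi}
W_\xi(x)=\Phi_x(\pm i\xi_1,\dots,\pm i\xi_n)\,\Delta(\xi_1^2,\dots,\xi_n^2)^2\prod_{k=1}^n\frac{\xi_k}{|q(i\xi_k)|^2},
\end{equation}
and \eqref{rhoW} becomes
\begin{equation}\label{rhoPhi}
\rho_n(x)=\frac1{n!}\int_{G^n}\Phi_x(\pm i\xi)\,\Delta(\xi^2)^2\,d\nu^{\otimes n}(\xi),\qquad
d\nu=\frac{\xi\,d\xi}{2\pi r(\xi)|q(i\xi)|^2}.
\end{equation}
Here $\nu$ is a finite signed measure on $G$.

For $1\leqslant k\leqslant m$ consider the list
\[
U_k=(q,\ p,\ zq,\ zp,\ \dots,\ z^{k-1}q,\ z^{k-1}p).
\]
Its members have degree less than $2m$, and they are linearly independent because $p,q$ are coprime. Their span has a basis of monic polynomials $P_1,\dots,P_{2k}$ of degrees $n_1<\dots<n_{2k}$. Let $\varepsilon_k\neq0$ be the determinant of $U_k$ in this basis. For $k=m$ we may take the basis $1,z,\dots,z^{2m-1}$.

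\begin{lemma}\label{merge}
Let $1\leqslant k\leqslant m$, and let $*$ stand for any fixed list of entire functions. The following limits are locally uniform, and each $C$ is a positive constant.
\begin{itemize}
\item[(a)] As distinct real points $x_1,\dots,x_k$ tend to $x$,
\[
\Delta(x_1,\dots,x_k)^{-2}\,[e^{x_1z}q,e^{x_1z}p,\dots,e^{x_kz}q,e^{x_kz}p,*]\longrightarrow C\,[e^{xz}U_k,*].
\]
\item[(b)] For $n\geqslant m$ there is an integer $e$ such that, as $x\downarrow0$,
\[
x^{-e}\,[1,z,\dots,z^{2n-1},e^{xz}U_k,*]\longrightarrow C\varepsilon_k\,[1,z,\dots,z^{2n+2k-1},*].
\]
\end{itemize}
\end{lemma}

\begin{proof}
For (a), replace the $e^{x_jz}$ by their divided differences in $x_1,\dots,x_k$, once in the entries containing $q$ and once in those containing $p$.

For (b), replace $U_k$ by $P_1,\dots,P_{2k}$, which produces the factor $\varepsilon_k$. Modulo polynomials of degree less than $2n$,
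\[
x^{n_i}e^{xz}P_i(z)=\sum_{l\geqslant2n}c_{il}(x)(xz)^l,\qquad c_{il}(0)=\frac1{(l-n_i)!},
\]
where the $c_{il}$ are continuous and uniformly bounded near $0$. At $x=0$, the square block with $2n\leqslant l<2n+2k$ has determinant
\[
\frac{\Delta(n_1,\dots,n_{2k})}{\prod_i(2n+2k-1-n_i)!}>0 .
\]
Multiplying by the inverse of this block turns the entries into $x^lz^l+O(x^{2n+2k})$ for $2n\leqslant l<2n+2k$, and (b) follows.
\end{proof}

We shall use the Bezoutian
\[
\mathcal B(s,t)=\frac{q(s)p(t)-p(s)q(t)}{t-s}=\sum_{i,j=0}^{m-1}\mathcal B_{ij}s^it^j
\]
and the classical identity for Loewner determinants
\begin{equation}\label{loewner}
[U_k](s_1,t_1,\dots,s_k,t_k)=\frac{\det\big[\mathcal B(s_i,t_j)\big]_{i,j=1}^k}{\Delta(s)\Delta(t)} .
\end{equation}
It is obtained by dividing by $q$ and eliminating with Lagrange interpolation at $s_1,\dots,s_k$; see \cite{Don} for background.

\begin{proposition}\label{pick}
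After replacing $r$ by $-r$ if necessary, all $\varepsilon_k$ are positive, the matrix $(\mathcal B_{ij})$ is positive definite, and $r$ is positive real.
\end{proposition}

\begin{proof}
Replacing $p$ by $-p$ if necessary, we may assume $\varepsilon_1>0$. Put
\[
\mathcal H_n=\frac1{n!}\int_{G^n}\Delta(\xi^2)^2d\nu^{\otimes n}=\det\Big[\int\xi^{2(i+j)}d\nu\Big]_{i,j=0}^{n-1}.
\]
By Kronecker's theorem \cite[Chapter I]{Sal}, a sequence whose Hankel determinants eventually vanish satisfies a linear recurrence. Here that would give a nonzero polynomial $Q$ with $Q(\xi^2)\,d\nu=0$, which is impossible. So we can fix $n\geqslant2m$ with $\mathcal H_n\neq0$.

In \eqref{rhoPhi}, merge $m$ points at $0$ and then bring the remaining points to $0$ one at a time. Lemma~\ref{merge} and $\rho_n\geqslant0$ give $\varepsilon_m\mathcal H_n\geqslant0$. Alternatively, merge $m$ points at $0$ and $k$ points at $x>0$, let $x\downarrow0$, and then bring in the remaining points one at a time. This gives $\varepsilon_m\varepsilon_k\mathcal H_n\geqslant0$. Hence $\varepsilon_k>0$.

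Now let all the variables in \eqref{loewner} tend to a real number $\kappa$. The left side becomes a positive multiple of $\varepsilon_k$ times the Wronskian of $P_1,\dots,P_{2k}$ at $\kappa$. This Wronskian has leading coefficient $\Delta(n_1,\dots,n_{2k})>0$. The right side becomes the $k$-th leading principal minor of the coefficient matrix of $\mathcal B$ in powers of $s-\kappa$ and $t-\kappa$. For large $\kappa$ all these minors are positive, so $(\mathcal B_{ij})$ is positive definite. Thus $\mathcal B(z,\bar z)>0$ for all $z$, which says that $p/q$ is holomorphic with positive imaginary part in the upper half-plane. Equivalently, $r$ is positive real.
\end{proof}

From now on $r$ is positive real. The same limits provide the sites on which we shall reweight the process.

\begin{lemma}\label{sites}
Let $\Xi\subset E$ be finite, $n\geqslant1$ and $\ell>0$. There is a set $X\subset(0,\ell)$ of $n$ points such that, for every $Y\subset X$ with $|Y|=k\geqslant 1$,
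\begin{itemize}
\item[(a)] $W_\Sigma(Y)>0$ for all $\Sigma\subset\Xi\cap G$ with $|\Sigma|=k$;
\item[(b)] if $k\geqslant m$, then $\Phi_Y(i\xi_1,\dots,i\xi_{2k})\neq0$ for all $\xi_1,\dots,\xi_{2k}\in\Xi$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Y=\{y_1<\dots<y_k\}\subset(0,\ell)$. If $k\leqslant m$, a positive multiple of $\Phi_Y$ tends to $[U_k]$ as $y_k\to0$. By \eqref{loewner} and Proposition~\ref{pick}, $[U_k](\pm i\xi_1,\dots,\pm i\xi_k)>0$ for distinct $\xi_j$. If $k\geqslant m$, let first $y_m$, then $y_{m+1}$, and so on, tend to $0$. By Lemma~\ref{merge}, the iterated limit of positive multiples of $\Phi_Y$ is a positive constant. In view of \eqref{WPhi}, conditions (a) and (b) hold once $y_k$ is small enough, $y_{k-1}$ is small enough depending on $y_k$, and so on. There are finitely many conditions, so we can choose the points of $X$ one by one in decreasing order.
\end{proof}

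\subsection{The condition on the bands}
We suppose that $J\geqslant2$ and derive a contradiction.

\medskip
\noindent{\bf The case $\alpha_1=0$.}
Replacing $r$ by the positive real function $1/r$ if necessary, we may assume that $r(0)=0$. Then $r$ is bounded on $G$, and $1/r(\xi)=c/\xi+O(1)$ with $c>0$. Since variances are nonnegative, the distribution $\rho_1\delta_0-\frac14(a^2-bd)$ has a nonnegative Fourier transform. Fix a small $\varepsilon>0$ and put
\[
b_0(x)=\frac c\pi\int_0^\varepsilon\frac{\sin\xi x}{\xi}\,d\xi .
\]
The functions $a$, $d$ and $b-b_0$ belong to $L^2(\mathbb R)$. So the Fourier transform of $b_0d$ is bounded below almost everywhere. But this transform is
\[
\frac c{2\pi}\int_0^\varepsilon\frac{(r\chi_E)(k-\xi)-(r\chi_E)(k+\xi)}{\xi}\,d\xi
=-\frac{c\,r(\alpha_2)}{2\pi}\log\frac1{|k-\alpha_2|}+O(1)
\]
as $k\to\alpha_2$, a contradiction.

\medskip
\noindent{\bf The case $\alpha_1>0$.}
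Here we use correlation functions of all orders. For $\theta\in[0,h]$, call the elements of $E\cap(\theta+h\mathbb Z)$ the \emph{nodes} at $\theta$. Let $n_+(\theta)$ and $n_-(\theta)$ be the numbers of positive and negative nodes. The next lemma is the only place in this case where $J\geqslant2$ is used.

\begin{lemma}\label{imbalance}
There is an unbounded open set of periods $\ell$ for each of which $n_+(\theta)\geqslant n_-(\theta)+2$ on some interval of $\theta$.
\end{lemma}

\begin{proof}
For $c\in(-1,1)$ let
\[
N_\ell(c)=|\{j:\cos\alpha_j\ell>c\}|-|\{j:\cos\beta_j\ell>c\}| .
\]
Counting the nodes in each interval gives $n_+(\theta)-n_-(\theta)=N_\ell(\cos\theta\ell)$ for all but finitely many $\theta\in(0,h/2)$, and the reflection $\theta\mapsto h-\theta$ exchanges $n_+$ and $n_-$. The set of $\ell$ for which $|N_\ell|\geqslant2$ on some interval is open. Suppose that it is bounded.

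Let $\ell$ run through the positive multiples of $2\pi/(\beta_{J-1}+\beta_J)$, and take averages along this sequence. Then $\cos\beta_{J-1}\ell=\cos\beta_J\ell$. For any other pair of distinct endpoints of $G$, neither the sum nor the difference is a multiple of $\beta_{J-1}+\beta_J$, so the two cosines are orthogonal. Each cosine has mean square at least $\frac12$.

If $J=2$, the bound $|N_\ell|\leqslant1$ implies
\[
(\cos\alpha_1\ell-\cos\beta_2\ell)(\cos\alpha_2\ell-\cos\beta_2\ell)\leqslant0
\]
for large $\ell$, whereas this product has mean at least $\frac12$. If $J\geqslant3$, consider
\[
\psi(\ell)=\sum_{j=1}^J(\cos\alpha_j\ell-\cos\beta_j\ell)=\int_{-1}^1N_\ell(c)\,dc .
\]
Its mean square is at least $2+(J-1)\geqslant4$. However, $\psi^2\leqslant4$ for large $\ell$. Moreover $\psi^2<1$ on a set of positive density, because the sequence is almost periodic and $\psi(0)=0$. This is again a contradiction.
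\end{proof}

Divide $[0,h]$ into finitely many closed \emph{pieces} at the points $\theta$ for which $\theta+h\mathbb Z$ meets $\partial E$. Inside a piece the nodes are $\theta+jh$, with $j$ in a fixed set. We extend them, and all quantities built from them, by continuity to the closed piece. Call $\theta$ \emph{symmetric} if $2\theta\in h\mathbb Z$. At a non-symmetric $\theta$, call a pair of nodes $\{\xi,\eta\}$ \emph{exceptional} if $r(\xi)+r(\eta)=0$. There are no such pairs when $r(\xi)=\xi$.

\begin{lemma}\label{period}
The period in Lemma~\ref{imbalance} can be chosen so that $n_\pm(\theta)\geqslant m$ for all $\theta$, the set $\frac h2\mathbb Z$ misses $\partial E$, and the following holds. Only finitely many $\theta$ have an exceptional pair, each of them has only one, and this pair does not consist of the smallest and the largest node.
\end{lemma}

\begin{proof}
The first condition holds for large $\ell$, and the second excludes countably many $\ell$. For small $h$, the absolute values of the two extreme nodes lie in $[\beta_J-h,\beta_J]$, where $r$ is injective. So they do not form an exceptional pair.

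An exceptional pair $\{\theta+jh,\theta+kh\}$ gives a zero of the polynomial
\[
\mathcal B^{jk}(\theta,h)=\mathcal B\big(i(\theta+jh),-i(\theta+kh)\big).
\]
Since $\mathcal B_{m-1,m-1}>0$, this polynomial has finitely many zeros $\theta$ for each $h$. For the same reason, an irreducible factor of $\mathcal B$ of bidegree $(e,e')$ has a multiple of $s^et^{e'}$ as its top homogeneous part. Here $e,e'\geqslant1$, because $\mathcal B(z,\bar z)$ never vanishes. Thus the top homogeneous part of any irreducible factor of $\mathcal B^{jk}$ determines $\{j,k\}$. The polynomials belonging to different pairs are therefore coprime and have finitely many common zeros. It suffices to exclude countably many more $\ell$.
\end{proof}

Fix such an $\ell$, and a point $\theta_1$ interior to a piece with $n_+(\theta_1)\geqslant n_-(\theta_1)+2$. Fix an integer $N\geqslant2\beta_J/h$ and put $n=2N+1$. Take $X=\{x_1,\dots,x_n\}$ from Lemma~\ref{sites}, where $\Xi$ consists of the nodes at $0$, $h/2$ and $\theta_1$.

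For $w\in(0,\infty)^n$, let $\mathbf M$ be the real antisymmetric matrix indexed by $X+\ell\mathbb Z$ with blocks
\[
\mathbf M(x,y)=\sqrt{w_iw_j}\,M(x,y),\qquad x\in x_i+\ell\mathbb Z,\quad y\in x_j+\ell\mathbb Z .
\]
Let $\mathbf Z$ denote a block diagonal matrix with blocks $Z$. By \eqref{M}, $\mathbf M$ is a bounded block convolution operator with symbol
\[
\widehat{\mathbf M}(\theta)=\sum_{\xi\text{ node at }\theta}\frac{i\,\mathbf e_\xi\mathbf e_\xi^*}{2\ell r(\xi)},\qquad
\mathbf e_\xi=\Big(\sqrt{w_j}\,e^{i\xi x_j}\tbinom{1}{ir(\xi)}\Big)_{j=1}^n .
\]
The identity $\det(1+ST)=\det(1+TS)$ gives
\begin{equation}\label{F}
F(\theta,w):=\det\big(1+\mathbf Z^{-1}\widehat{\mathbf M}(\theta)\big)=\frac{\det H(\theta,w)}{\det H(\theta,0)},
\end{equation}
where $H$ is the Hermitian matrix indexed by the nodes,
\begin{equation}\label{H}
H(\theta,w)_{\xi\eta}=\big(r(\xi)+r(\eta)\big)\,y_{(\eta-\xi)/h},\qquad y_k=\ell\delta_{k0}+\sum_{j=1}^nw_je^{ikhx_j}.
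\end{equation}
Thus $F$ is a polynomial in $w$, and is smooth and rational in $\theta$ on each piece. The variables $y_{-N},\dots,y_N$ are affine coordinates for $w\in\mathbb C^n$.

\begin{lemma}\label{zeros}
If $\theta$ is symmetric, then $F(\theta,w)\geqslant1$ for all $w\in(0,\infty)^n$. On the other hand, there is a nonempty open set of $w\in(0,\infty)^n$ for which $F(\theta_1,tw)=0$ for some $t>0$.
\end{lemma}

\begin{proof}
At a symmetric $\theta$ the nodes form a set $\Gamma\cup(-\Gamma)$ with $\Gamma\subset G$, and $\widehat{\mathbf M}(\theta)$ has blocks $\sqrt{w_iw_j}\,M_\Gamma(x_i,x_j)$. Hence
\[
F(\theta,w)=\Big(\sum_{Y\subset X}\Pf\big[M_\Gamma(x,y)\big]_{x,y\in Y}\prod_{x_j\in Y}w_j\Big)^2\geqslant1
\]
by \eqref{rhoGamma} and Lemma~\ref{sites}(a).

For a vector $c$ indexed by the nodes at $\theta_1$, put $f=\sum c_\xi e^{i\xi x}$ and $g=\sum r(\xi)c_\xi e^{i\xi x}$. Then
\[
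\langle H(\theta_1,w)c,c\rangle=2\ell\sum_\xi r(\xi)|c_\xi|^2+2\sum_jw_j\operatorname{Re}\big(\overline{f(x_j)}g(x_j)\big).
\]
Take $Y\subset X$ with $|Y|=k=n_-(\theta_1)+1$. There are at least $2k$ nodes, so by Lemma~\ref{sites}(b) the map $c\mapsto(f(y),g(y))_{y\in Y}$ is onto $\mathbb C^{2k}$. If $w_j$ is large on $Y$ and small elsewhere, $H(\theta_1,w)$ therefore has at least $k$ negative eigenvalues. But $H(\theta_1,0)$ is invertible with $k-1$ negative eigenvalues, so an eigenvalue crosses zero along the segment from $0$ to $w$.
\end{proof}

We need the zeros of $F$ along a typical ray to be nondegenerate. The next two lemmas provide this.

\begin{lemma}\label{squarefree}
Let $\Lambda\subset\mathbb Z$ be finite, and let $(c_{jk})_{j,k\in\Lambda}$ be symmetric. Suppose that all $c_{jk}$ are nonzero, except possibly for one pair $\{j,k\}\neq\{\min\Lambda,\max\Lambda\}$ with $j\neq k$. Then $D_\Lambda=\det[c_{jk}y_{k-j}]_{j,k\in\Lambda}$ is a square-free polynomial in the independent variables $y_l$.
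\end{lemma}

\begin{proof}
The polynomial is nonzero, since it contains $y_0^{|\Lambda|}$. We use induction on $|\Lambda|$, the case $|\Lambda|\leqslant1$ being clear. Suppose that $P^2$ divides $D_\Lambda$. Let $l=\operatorname{diam}\Lambda$, and let $\Lambda'$ be $\Lambda$ without its two extreme points. Each of $y_{\pm l}$ occurs in one entry only, so neither occurs in $P$. Hence $P^2$ divides the coefficient of $y_ly_{-l}$, which is a nonzero multiple of $D_{\Lambda'}$. By induction $P$ is constant, unless the vanishing pair is $\{\min\Lambda',\max\Lambda'\}$.

In that case let $l'>\operatorname{diam}\Lambda'$ be the second largest difference in $\Lambda$. It is attained by one or both of the disjoint pairs $\{\min\Lambda,\max\Lambda'\}$ and $\{\min\Lambda',\max\Lambda\}$. Let $\Lambda''$ be $\Lambda$ without the pairs that attain it. Since $P$ divides $D_{\Lambda'}$, it does not involve $y_{\pm l'}$. So $P^2$ divides the coefficient of the highest power of $y_{l'}y_{-l'}$ in $D_\Lambda$, which is a nonzero multiple of $D_{\Lambda''}$. The set $\Lambda''$ contains no vanishing pair, and induction applies.
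\end{proof}

\begin{lemma}\label{generic}
Almost every $w\in(0,\infty)^n$ has the following property. At each zero of $F_w(\theta,t)=F(\theta,tw)$ with $t>0$, either $\partial_tF_w\neq0$, or $\theta$ is interior to its piece and $\partial_\theta F_w\neq0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{zeros} we may disregard symmetric $\theta$. Call one of the remaining $\theta$ special if it is an endpoint of its piece or has an exceptional pair, and ordinary otherwise. Dimensions below are those of semialgebraic sets \cite{BCR}.

There are finitely many special $\theta$. For each of them $F(\theta,\cdot)$ is square-free by Lemmas~\ref{period} and~\ref{squarefree}. So the set of $w\in\mathbb R^n$ where $F$ and $\nabla_wF$ both vanish has dimension at most $n-2$, and almost every ray misses it. By Sard's theorem, almost every ray meets the rest of the zero set transversally. This means $\partial_tF_w\neq0$.

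Let $\theta$ be ordinary, and let $\dot H$ be the derivative of $H$ in a direction $\dot w$. For any nonzero vectors $c,c'$, the linear functional
\begin{equation}\label{functional}
\dot w\longmapsto\langle\dot Hc,c'\rangle
\end{equation}
is nonzero. Indeed, let $\eta$ be the largest node in the support of $c$ and $\xi$ the smallest in the support of $c'$. By \eqref{H}, the coefficient of $\dot y_{(\eta-\xi)/h}$ is $(r(\xi)+r(\eta))c_\eta\overline{c'_\xi}\neq0$. In particular, $\nabla_wF\neq0$ wherever $\ker H$ is one-dimensional.

Now consider a smooth stratum in $w$ on which $\dim\ker H$ is constant and at least two. At a point of it, take a two-dimensional subspace $V\subset\ker H$. Tangent vectors to the stratum annihilate \eqref{functional} for all $c,c'\in V$. These functionals are the values of a linear map on $V\otimes\overline V$ whose kernel contains no tensor of rank one. Every two-dimensional space of complex $2\times2$ matrices contains a matrix of rank one, so this map has rank at least three. Thus the stratum has dimension at most $n-3$.

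Letting $\theta$ vary, the $w$ for which $\dim\ker H(\theta,w)\geqslant2$ at some ordinary $\theta$ form a set of dimension at most $n-2$. Almost every ray misses this set. Where $\dim\ker H\leqslant1$, zero is a regular value of $(\theta,t,w)\mapsto F(\theta,tw)$. By the parametric form of Sard's theorem, it is a regular value of $F_w$ at ordinary $\theta$ for almost every $w$.
\end{proof}

\noindent{\bf The proof of Theorem \ref{Th2}.}
By the preceding arguments, it remains to rule out $J\geqslant2$ with $\alpha_1>0$. Choose $w$ in the open set of Lemma~\ref{zeros} with the property of Lemma~\ref{generic}. Let $t_*\in(0,\infty)$ be the smallest $t>0$ for which $F_w(\cdot,t)$ vanishes somewhere on a closed piece. By \eqref{F}, the operators
\[
\mathbf M_t=\mathbf M(1+t\mathbf Z^{-1}\mathbf M)^{-1},\qquad0\leqslant t<t_*,
\]
are well defined, real and antisymmetric, and their norms are locally bounded in $t$.

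We claim that $\Pf[\mathbf M_t(x,y)]_{x,y\in Y}\geqslant0$ for every finite $Y\subset X+\ell\mathbb Z$ and every $t\in[0,t_*)$. For $t=0$ this is the inequality $\rho_{|Y|}\geqslant0$. We use the following fact about Pfaffian $L$-ensembles, due to Rains; see \cite[Proposition 1.6]{BR}. If a finite antisymmetric block matrix $\mathbf L$ has nonnegative principal Pfaffians, then the probability measure proportional to them is a Pfaffian process with kernel
\[
\mathbf Z+(\mathbf Z+\mathbf L)^{-1}=\mathbf Z^T\,\mathbf L(1+\mathbf Z^{-1}\mathbf L)^{-1}\,\mathbf Z .
\]
In particular $\mathbf L(1+\mathbf Z^{-1}\mathbf L)^{-1}$ has nonnegative principal Pfaffians. Suppose that the claim holds at $t$, and let $0<\delta<\min(\|\mathbf M_t\|^{-1},t_*-t)$. Apply the fact to the finite sections of $\delta\mathbf M_t$. As the sections increase, their Neumann series converge strongly, and the limit is $\delta\mathbf M_t(1+\delta\mathbf Z^{-1}\mathbf M_t)^{-1}=\delta\mathbf M_{t+\delta}$. So the claim holds at $t+\delta$. Any $t<t_*$ is reached in finitely many such steps.

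Applying the claim to single points, we obtain
\begin{equation}\label{density}
0\leqslant\sum_{x\in X}\Pf\mathbf M_t(x,x)=\frac12\sum_{x\in X}\Tr\big(Z^{-1}\mathbf M_t(x,x)\big)
=\frac1{2h}\int_0^h\frac{\partial_tF_w(\theta,t)}{F_w(\theta,t)}\,d\theta .
\end{equation}
We have $F_w>0$ for $t<t_*$, and hence $F_w(\cdot,t_*)\geqslant0$. So $\partial_\theta F_w=0$ at any zero of $F_w(\cdot,t_*)$ interior to a piece. By Lemma~\ref{generic}, $\partial_tF_w$ is nonzero, and therefore negative, at every zero of $F_w(\cdot,t_*)$.

By compactness, for $t$ near $t_*$ we have $\partial_tF_w\leqslant-c<0$ on a fixed neighbourhood of these zeros. Outside it the integrand in \eqref{density} stays bounded. Near a zero $\theta_0$ we also have $F_w(\theta,t)\leqslant C(|\theta-\theta_0|+t_*-t)$. Hence the integral in \eqref{density} tends to $-\infty$ as $t\uparrow t_*$. This contradiction shows that $J=1$. \hfill$\Box$

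\section{CLT for the admissible kernels}\label{S4}

\noindent{\bf The proof of Theorem \ref{Th3}.}
Take $f=(z-1)\chi_{(-L,L)}$ in \eqref{gen}. By parity, $\Omega(f)$ pairs each $u_\xi$ only with the $v_\eta$, so the Pfaffian reduces to a determinant. Letting $\ell\to\infty$ gives
\[
\mathbb E\,z^{\#_L}=\det\big(1+(z-1)T\big)_{L^2(G)},\qquad T=\tfrac12\big(C_++rC_-r^{-1}\big),
\]
where
\[
C_\pm(\xi,\eta)=\frac{\sin L(\xi-\eta)}{\pi(\xi-\eta)}\pm\frac{\sin L(\xi+\eta)}{\pi(\xi+\eta)} .
\]
Thus each cumulant of $\#_L$ is a fixed linear combination of the traces $\Tr T^k$. We show that
\begin{equation}\label{traces}
\Tr T^k=\Tr T_0^k+O(1)
\end{equation}
for an operator $0\leqslant T_0\leqslant1$ that does not depend on $r$. Note that if $\varphi$ is smooth on $\overline G\times\overline G$, the kernels $\varphi(\xi,\eta)\sin L(\xi\pm\eta)$ have trace norm $O(1)$.

If $\alpha>0$, take $T_0=\frac12(C_++C_-)$, which is the operator governing the counts of $\Sine_2$. Then $T-T_0$ has kernel $\frac12(r(\xi)/r(\eta)-1)C_-(\xi,\eta)$. Its trace norm is $O(1)$, which gives \eqref{traces}.

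If $\alpha=0$, take $T_0=C_+$. Passing to $1/r$ if necessary, write $r(\xi)=\xi\sigma(\xi)$, where $\sigma$ is even, smooth and positive on $\overline E$. The identity
\[
\xi\,C_-(\xi,\eta)=\eta\,C_+(\xi,\eta)-\tfrac2\pi\cos L\xi\,\sin L\eta
\]
shows that $T=T_1-\langle\,\cdot\,,g\rangle f$, where
\[
T_1=\tfrac12\big(C_++\sigma C_+\sigma^{-1}\big),\qquad f(\xi)=\frac{\sigma(\xi)\cos L\xi}{\pi},\qquad g(\xi)=\frac{\sin L\xi}{r(\xi)} .
\]
Since $\sigma$ is even, $T_1-C_+$ has trace norm $O(1)$. The norm of $g$ is unbounded, and we treat it as an approximately fixed vector, following \cite[Lemma 3.2]{WX}. The operator $C_+$ is the compression to $L^2(G)$ of an orthogonal projection on $L^2(0,\infty)$ that fixes $g_0(\xi)=\xi^{-1}\sin L\xi$. Hence, in $L^2(G)$,
\[
C_+g_0=g_0+O(1),\qquad\sigma^{\pm1}g_0=\sigma(0)^{\pm1}g_0+O(1).
\]
It follows that $(T_1^*)^jg=g+O(1)$, and so
\[
\langle T_1^jf,g\rangle=\frac1{2\pi}\int_0^\beta\frac{\sin2L\xi}{\xi}\,d\xi+O(1)=O(1).
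\]
The difference $\Tr T^k-\Tr T_1^k$ is a polynomial in these inner products, which proves \eqref{traces}. The case $r(\xi)=\xi$ is $\Sine_4$, so the comparison of cumulants follows.

The variance formulas now follow from those for $\Sine_2$ and $\Sine_4$ \cite{CL,WX}. Finally, $\det(1+(z-1)T_0)$ is the generating function of a sum of independent Bernoulli variables, whose cumulants of order at least two are bounded by constant multiples of its variance. So these cumulants of $\#_L$ are $O(\log L)$, and the normalized cumulants of order at least three tend to zero. \hfill$\Box$

\end{document}
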